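# Estimation of Lead–Lag Times With Endogenous Sampling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lead–lag time between two assets is usually estimated from their prices, under sampling times that are exogenous or nearly so. We study it in the hitting boundary model of Potiron and Mykland, where each asset is observed when its own latent time process leaves a band. If the two time processes have correlation $\rho\neq0$, we show that the lag can be recovered from $n$ time stamps, without any price, at the rate $n^{-2-\frac2\pi\arcsin|\rho|}$. Up to a factor $n^{o(1)}$, this holds under stochastic volatility and unknown random boundaries, with the largest spot correlation in place of $\rho$. In the homogeneous model the rate is exact, and no estimator improves on it even if the prices are observed. For that model we also find the optimal rates for any number of assets. For two assets we obtain a Poisson limit experiment, an efficient estimator and feasible confidence intervals.

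## 1 Introduction

The dependence between two assets at high frequency has a size, the quadratic covariation, and a timing, the lead–lag. Both have to be inferred from observations that are asynchronous and whose times depend on the prices.

For the size, the effect of endogeneity has been studied in detail. Fukasawa (2010) and Li et al. (2014) treated one asset. Potiron and Mykland (2017) treated two, in their *hitting boundary process with time process* (HBT) model. In these papers endogeneity changes the asymptotic bias and variance, but the rate remains $n^{-1/2}$, where $n$ is the order of the number of observations.

For the timing, Hoffmann, Rosenbaum and Yoshida (2013) introduced a model in which one price is delayed by a constant $\theta$. By maximizing a shifted Hayashi–Yoshida contrast, they estimated $\theta$ at a rate essentially equal to $n^{-1}$. The Gaussian likelihood analysis of Koike (2017) points to $n^{-3/2}$ for equidistant data.

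A second line of work ignores prices. Dobrev and Schaumburg (2017) measure lags by counting nearly simultaneous trades. Shiotani, Hayashi and Koike (2026) formalized this for stationary point processes. They assume that the cross-pair correlation function has a sharp peak, and show that a kernel estimator of its location nearly attains the optimal rate.

This paper shows that endogenous sampling produces such a peak by itself, and that the peak holds asymptotically all the information about the lag. For $0\le r<1$ put
$$
\gamma(r):=2+\frac2\pi\arcsin r\in[2,3),\qquad \kappa(r):=\frac1{\gamma(r)-1}=\frac{\pi}{2\arccos(-r)}\in\Big(\frac12,1\Big].\tag{1}
$$
When the time processes have correlation $\rho\ne0$, the optimal rate for the lag is $n^{-\gamma(|\rho|)}$. It is $n^{-7/3}$ for $\rho=1/2$ and $n^{-5/2}$ for $\rho=1/\sqrt2$. Thus endogeneity, which changes only constants for the covariation, changes the rate for the lead–lag.

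The reason is geometric. Between observations, the two time processes move in a rectangle. After decorrelation, two of its corners have the obtuse angle $\arccos(-|\rho|)$. The path leaves within distance $\sqrt\ell$ of such a corner with probability of order $\ell^{\kappa}$, and both assets are then observed within a time of order $\ell$, measured in average durations. Among $n$ observations, the closest coincidences are therefore $n^{-1/\kappa}$ durations apart. A lag translates them all by the same amount.

Several ingredients are classical. The wedge exponent goes back to Spitzer (1958). The joint law of two correlated passage times, which is singular on the diagonal, is due to Iyengar (1985) and Metzler (2010). Our limit experiment is the one that Ibragimov and Has'minskii (1981, Ch. VI) and Dachian (2011) found for locating an infinite peak from independent or Poisson data. Shortest-interval estimators of a mode appear in Venter (1967). The use of a Markov chain indexed by observation times follows Potiron and Mykland (2017).

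Two steps are new. The first is a scale-by-scale argument showing that the wedge exponent survives non-Markovian volatility and random boundaries. The second is a coupling that delays all the time stamps of one asset and leaves every price unchanged. It gives the lower bound and the limit experiment without computing the likelihood.

Section 2 defines the model and Section 3 gives examples. Section 4 contains the main results. Efficient estimation is treated in Section 5, and Section 6 concludes. All proofs are in the Appendix.

## 2 Definition of the lagged HBT model

There are $p\ge2$ assets. Asset $k$ has a price $X^{(k)}$ and a time process $A^{(k)}$, both defined on a latent clock $t\in[-1,2]$ and adapted to a right-continuous filtration $(\mathcal F_t)$. Let $\alpha\to0$ be the tick size, and put $n:=\alpha^{-2}$. The latent observation times are $\tau^{(k)}_0:=-1$ and
$$
\tau_i^{(k)}:=\inf\Big\{t>\tau_{i-1}^{(k)}:\ A^{(k)}_t-A^{(k)}_{\tau^{(k)}_{i-1}}\notin\big(\alpha d^{(k)}_{i,t},\ \alpha u^{(k)}_{i,t}\big)\Big\}.\tag{2}
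$$
Here $d^{(k)}_{i,t}<0<u^{(k)}_{i,t}$ are the down and up processes. The *side* of an observation is $+$ or $-$ according to the boundary that is hit.

Asset $k$ is subject to a deterministic delay $\theta_k\in[-1/4,1/4]$. The delays may depend on $n$, provided that they converge. We record those *time stamps* $\tau_i^{(k)}+\theta_k$ that fall in $[0,1]$. The *full data* consist of these stamps, their sides and the prices $X^{(k)}_{\tau_i^{(k)}}$. All our estimators use the stamps only. All our lower bounds hold for the full data.

For two assets we use the following notation.

- The lead–lag time is $\theta:=\theta_2-\theta_1$.
- $\rho_t$ is the spot correlation of $A^{(1)}$ and $A^{(2)}$, written $\rho_t^{3,4}$ by Potiron and Mykland.
- $\mathcal I$ is the limit of $[-\theta_1,1-\theta_1]\cap[-\theta_2,1-\theta_2]$, the latent period in which both assets are recorded, and $\rho_*:=\max_{t\in\mathcal I}|\rho_t|$.
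- A *difference* is a recorded stamp of asset 2 minus a recorded stamp of asset 1.
- $\mathcal N(J)$ is the number of differences in $J$, and $N$ is the total number of recorded stamps.

## 3 Examples

**Example 1** (constant boundaries). The up and down processes are constants. The time process may be the price itself or another process correlated with it.

**Example 2** (uncertainty zones). In the model of Robert and Rosenbaum (2011) with one-tick moves and friction $\eta_0\in(0,1)$, the time process is the efficient price. The pair $(d,u)$ equals $(-2\eta_0,1)$ after an up move and $(-1,2\eta_0)$ after a down move.

**Example 3** (general HBT boundaries). Here $u_{i,t}=u_t(t-\tau_{i-1})$, where $u_t(s)$ is Lipschitz in $s$ and Hölder of order greater than $1/2$ in $t$, and similarly for $d$. The rescaled version $u_t(n(t-\tau_{i-1}))$ is also allowed.

**Example 4** (boundaries redrawn at each observation). This includes moves of several ticks, irregular grids and structural duration models with bounded thresholds.

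All four examples fall under Assumption (A2) below. With constant coefficients, Examples 1 and 2 fall under (A3).

## 4 Main results

### 4.1 Assumptions and theorem

**Assumption (A1).** The vector $A$ satisfies $dA_t=b_tdt+\sigma_tdW_t$. The drift is adapted and locally bounded, $\sigma_t$ is adapted and continuous, and $c_t:=\sigma_t\sigma_t^T$ is almost surely positive definite for all $t$.

**Assumption (A2).** The up and down processes are adapted and may depend on $n$. There are constants $0<g^-<g^+$, $K$ and $\beta>1/2$ such that $u^{(k)}_{i,t}$ and $-d^{(k)}_{i,t}$ lie in $[g^-,g^+]$, and
$$
|u^{(k)}_{i,t}-u^{(k)}_{i,t'}|+|d^{(k)}_{i,t}-d^{(k)}_{i,t'}|\le K(n|t-t'|)^\beta\quad\text{for }|t-t'|\le1/n .
$$

Neither assumption concerns the prices, which may have jumps and noise of any kind. The first theorem shows that the differences have a power-law peak at the lag.

**Theorem 1.** *Assume (A1)–(A2) with $p=2$, and let $\kappa=\kappa(\rho_*)$. For every $\epsilon>0$, the following holds with probability tending to one, simultaneously for all $\ell\in[n^{-3},1]$:*
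$$
\mathcal N\big([\theta-\ell/n,\theta+\ell/n]\big)\ge\lfloor n^{1-\epsilon}\ell^{\kappa}\rfloor ,\tag{3}
$$
*and, for every interval $J$ of length $\ell/n$ at distance $x/n\ge0$ from $\theta$,*
$$
\mathcal N(J)\le(\log n)^{5/2}+n^{1+\epsilon}\,\ell\,\min(1,x+\ell)^{\kappa-1}.\tag{4}
$$

### 4.2 Definition of the cluster estimator

Take a shortest interval containing $\lceil\log^3N\rceil$ differences. Let $\hat\theta^{(1)}$ be its midpoint and $\hat w$ its length, and put
$$
\hat\gamma:=-\frac{\log\hat w}{\log N},\qquad\hat\kappa:=\frac1{\hat\gamma-1}.
$$

**Corollary 2.** *Under the assumptions of Theorem 1, $\hat\gamma\to\gamma(\rho_*)$ in probability, and for every $\epsilon>0$,*
$$
\mathbb P\big(\rho_*>0,\ |\hat\theta^{(1)}-\theta|>n^{-\gamma(\rho_*)+\epsilon}\big)\to0 .
$$

*Remark 1 (correlation from time stamps).* It follows that $\sin(\frac\pi2(\hat\gamma-2))\to\rho_*$. The proof applies to any recording windows whose latent overlap has positive length. Hence the path of $|\rho_t|$ on $\mathcal I$ is asymptotically identified from the stamps, although the time processes and boundaries are unobserved. When the time processes are the prices, this is the absolute spot correlation of the assets.

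*Remark 2 (rounded or noisy stamps).* Suppose that $\rho_*>0$ and that each stamp is moved by at most $\ell/n$, where $n^{-1/\kappa+\epsilon}\le\ell\le n^{-\epsilon}$. Comparing (3) with (4) shows that a fullest interval of length $6\ell/n$ lies within $n^{o(1)}\ell/n$ of $\theta$. The lag is then found essentially to the resolution of the clock.

### 4.3 The optimal rate for an arbitrary number of assets

**Assumption (A3)** (homogeneous model). The vector $(A,X)$ is a driftless Brownian motion, and each $A^{(k)}$ has unit variance. The time processes, together with those prices that are not proportional to their own time process, have a nonsingular covariance matrix. There are constants $w_k>0$ and $z_k^\pm\in(0,w_k)$ such that
$$
(d^{(k)}_{i,t},u^{(k)}_{i,t})=(-z_k^\pm,\ w_k-z_k^\pm),
$$
where $\pm$ is the side of the previous observation of asset $k$, taken to be $+$ for $i=1$.

To remove the factor $n^\epsilon$, keep the differences within $N^{-2}$ of $\hat\theta^{(1)}$. Let $\hat\theta^{(2)}$ be the midpoint of a shortest interval containing $\lceil4/(1-\hat\kappa)\rceil$ of them. Whenever an estimator is undefined, we set it to zero.

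Let $\rho_{kl}$ be the correlation of $A^{(k)}$ and $A^{(l)}$. For $k\neq l$ define the *bottleneck correlation*
$$
r_{kl}:=\max_{k=k_0,k_1,\dots,k_j=l}\ \min_{1\le i\le j}|\rho_{k_{i-1}k_i}|,
$$
where the maximum is over paths of distinct assets. Choose a path from $k$ to $l$ that maximizes the smallest pairwise $\hat\gamma$. Let $\hat\theta_{kl}$ be the sum of the pairwise estimators $\hat\theta^{(2)}$ along this path.

**Theorem 3.** *Assume (A3) and $r_{kl}>0$.*

*(a) We have $\hat\theta_{kl}-(\theta_l-\theta_k)=O_{\mathbb P}(n^{-\gamma(r_{kl})})$.*

*(b) There is $c>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\theta_1,\dots,\theta_p}\mathbb P\big(|T_n-(\theta_l-\theta_k)|\ge c\,n^{-\gamma(r_{kl})}\big)\ge\frac14 .
$$
*The infimum is over all estimators that use the full data and know every parameter except the delays.*

*Remark 3 (indirect timing).* For two assets, $r_{12}=|\rho|$. Since (A3) is a special case of (A1)–(A2), the exponent in Corollary 2 cannot be improved. With more assets, two uncorrelated ones can be timed against each other at a rate faster than $n^{-2}$, through a third asset correlated with both.

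### 4.4 The limit experiment

Assume (A3) with $p=2$ and $\rho\ne0$. Write $\kappa=\kappa(|\rho|)$ and $\gamma=\gamma(|\rho|)$. Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $\nu(x):=|x|^{\kappa-1}$. Let $\mathcal E$ be the experiment of observing $\Pi+h$ with $h\in\mathbb R$ unknown. Its likelihood ratio and its Pitman estimator at $h=0$ are
$$
L(h):=\prod_{x\in\Pi}\Big|1-\frac hx\Big|^{\kappa-1},\qquad\xi:=\frac{\int hL(h)\,dh}{\int L(h)\,dh}.
$$

**Theorem 4.** *There is $\Lambda\in(0,\infty)$, depending only on $\rho$ and the boundaries, with the following property. Let $\varphi_n:=\Lambda^{-1/\kappa}n^{-\gamma}$, let $\theta^0_n\to0$, and take $\theta_1=0$ and $\theta_2=\theta_n^0+h\varphi_n$. Then the experiments indexed by $h$ converge weakly to $\mathcal E$, both for the full data and for the stamps alone. Moreover $\mathbb E\xi^2<\infty$, and*
$$
\lim_{H\to\infty}\ \liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{|h|\le H}\varphi_n^{-2}\,\mathbb E_h(T_n-\theta)^2\ge\mathbb E\xi^2 .\tag{5}
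$$

In particular, once the stamps are known, the prices carry no asymptotic information about the lag.

## 5 Efficient estimation and confidence intervals

The likelihood ratio $L$ is unchanged when $h$ and the points are rescaled together. So $\Lambda$ need not be estimated.

Order the differences $D_1,D_2,\dots$ by their distance from $\hat\theta^{(2)}$. For an integer $m\ge2$, let $\hat\pi_m$ be the probability measure whose density in $\vartheta$ is proportional to
$$
\mathbf 1\big\{|\vartheta-\hat\theta^{(2)}|\le|D_m-\hat\theta^{(2)}|\big\}\prod_{i=1}^{2^m}|D_i-\vartheta|^{\hat\kappa-1}.
$$
Let $\hat\theta^{(3)}_m$ be its mean.

**Theorem 5.** *In the setting of Theorem 4, for every $h$, as $n\to\infty$ and then $m\to\infty$,*
$$
\varphi_n^{-1}(\hat\theta_m^{(3)}-\theta)\to\xi\qquad\text{and}\qquad\hat\pi_m\big((-\infty,\theta]\big)\to\mathrm{Uniform}(0,1)
$$
*in law. That is, $\lim_m\limsup_n$ of the Lévy distance between the laws is zero.*

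The second moment of the limit law of $\hat\theta_m^{(3)}$ thus equals the bound (5). The quantiles of $\hat\pi_m$ give confidence intervals with asymptotically exact coverage. Neither procedure needs the boundaries, the volatilities or the correlation.

## 6 Conclusion

When two assets are sampled at hitting times of correlated processes, their observation times nearly coincide far more often than independent times would. The exponent of this effect is an explicit function of the correlation, and it determines the optimal rate for the lead–lag.

Under (A1)–(A2) we obtain the rate up to a factor $n^{o(1)}$. The lower bounds and exact constants are proved only for the homogeneous model, and the lag is constant throughout. Finer asymptotics under stochastic correlation remain open.

## 7 Appendix

### 7.1 Rescaling and notation

We multiply time by $n$ and space by $\sqrt n$. The latent clock now runs over $[-n,2n]$ and the boundaries are of order one. A difference $D$ corresponds to the *latent difference* $n(D-\theta)$. The letter $C$ denotes constants that do not depend on $n$.

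By localization, we may assume that the original drift is bounded and that the eigenvalues of $c_t$ lie in $[1/C,C]$. We may also assume that the oscillation of $\sigma$ over rescaled intervals of length 20 is bounded by a deterministic sequence tending to zero. To arrange this, freeze the coefficients and boundaries at the first violation.

Let $Y^{k,+}_t$ and $Y_t^{k,-}$ be the distances of the $k$th time process from its current up and down boundaries. We take them right-continuous, and let $Y^k_t$ be their minimum. A *corner* is a choice of one side for each of two assets.

Let $t_0\le t\le t_0+10$ be stopping times. Until the next observation of asset $k$,
$$
s^{-1/2}Y^{k,\pm}_{t+sr}=s^{-1/2}Y^{k,\pm}_t\mp B^k_r+e^{k,\pm}_r,\tag{6}
$$
where $B$ is a Brownian motion with covariance $c_{t_0}$ given $\mathcal F_t$. The error $e$ is the sum of a vanishing drift, a martingale with vanishing variance rate, and a boundary term of order $s^{\beta-1/2}$. Hence, for any $T,\eta'>0$, there is $s_*>0$ such that for $s\le s_*$ and large $n$,
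$$
\mathbb P\Big(\sup_{r\le T}|e_r|>\eta'\,\Big|\,\mathcal F_t\Big)\le\eta',\qquad \mathbb E\Big[\sup_{r\le1}\exp(2|B_r|+2|e_r|)\,\Big|\,\mathcal F_t\Big]\le C.\tag{7}
$$

Let $\mathcal G$ be the event that $A$ oscillates by at most $\sqrt s(\log n)^{3/4}$ on every interval of length $s\in[n^{-4},10]$. The exponential martingale inequality and a union bound give $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, for large $n$:

- **(G1)** Two observations of the same asset are more than $(\log n)^{-2}$ apart.
- **(G2)** If asset $k$ is observed in $(t,t+3s]$ with $n^{-4}\le s\le3$, then $Y_t^k\le\sqrt s\log n$.

### 7.2 Preliminary lemmas

Consider a planar Brownian motion with correlation $\varrho$, killed on leaving the positive quadrant. A linear map turns it into a standard Brownian motion in a wedge of angle $\omega=\arccos(-\varrho)$. Put $\mu=\pi/\omega>1$. In polar coordinates, its transition density with respect to area is (Iyengar (1985), Metzler (2010))
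$$
\frac2{\omega t}\,e^{-(r_0^2+r^2)/2t}\sum_{j\ge1}I_{j\mu}\Big(\frac{r_0r}t\Big)\sin(j\mu\phi_0)\sin(j\mu\phi).\tag{8}
$$
The power series of the Bessel function gives, uniformly in $a\ge0$,
$$
I_a(x)=\frac{(x/2)^a}{\Gamma(a+1)}\big(1+O(x^2e^x)\big),\qquad I_a(x)\le\frac{(x/2)^ae^x}{\Gamma(a+1)}.\tag{9}
$$
At two of the four corners the distances have correlation $|\rho|$, so that $\mu=2\kappa(|\rho|)$. We call these corners *obtuse*. At the other two $\mu\ge2$, with strict inequality if $\rho\ne0$.

We write $\kappa_t:=\kappa(|\rho_t|)$.

**Lemma 6.** *For every $\eta\in(0,1)$ there is $C$ such that, for large $n$, all $\ell>0$ and all $0<s\le10$,*
$$
\mathbb P\big(Y^k_t\le\sqrt\ell\mid\mathcal F_{t-s}\big)\le C(\ell/s)^{1-\eta},\tag{10}
$$
$$
\mathbb P\big(Y^1_t\vee Y^2_t\le\sqrt\ell\mid\mathcal F_{t-s}\big)\le C(\ell/s)^{1+\kappa_{t-s}-\eta}.\tag{11}
$$

*Proof.* We prove (11). Fix a corner, let $Y$ be the vector of distances to its two sides, and write $\kappa=\kappa_{t-s}$. We use the $\ell^1$ norm.

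Let $p_r(y,z)$ be the killed density in the quadrant for the covariance frozen at time $t-s$. For $1/2\le r\le1$,
$$
p_r(y,z)\le C|z|^{2\kappa}e^{-|y-z|}.
$$
For $|z|\le1$ this follows from (8)–(9), and for $|z|>1$ from the free Gaussian density. Consequently, for $M\ge4$,
$$
\int p_{1-1/M}(y,z)\,e^{-\sqrt M|z|}\,dz\le C_0M^{-1-\kappa}e^{-|y|},\tag{12}
$$
where $C_0$ does not depend on $M$.

Take $s_*$ from (7) with $T=1$ and $\eta'=M^{-4}$. We may assume $\ell\le s\wedge s_*$, since otherwise (11) is trivial. Let $J$ be the largest integer with $\ell M^J\le s\wedge s_*$, and for $0\le j\le J$ put
$$
s_j=\ell M^{J-j},\qquad t_j=t+\ell-s_j,\qquad a_j=\mathbb E\big[e^{-|Y_{t_j}|/\sqrt{s_j}}\mid\mathcal F_{t-s}\big].
$$
Apply (6) on $[t_j,t_{j+1}]$ at scale $s_j$, and let $y=Y_{t_j}/\sqrt{s_j}$. We split the $\mathcal F_{t_j}$-conditional expectation of $e^{-|Y_{t_{j+1}}|/\sqrt{s_{j+1}}}$ into three cases.

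1. No observation occurs and $\sup|e|\le\eta'$. Then the Brownian path started from $y+(\eta',\eta')$ stays in the quadrant. By (12), the contribution is at most $CM^{-1-\kappa}e^{-|y|}$.
2. No observation occurs and $\sup|e|>\eta'$. By (7) and the Cauchy–Schwarz inequality, the contribution is at most $C\sqrt{\eta'}e^{-|y|}=CM^{-2}e^{-|y|}$.
3. Some asset is observed. Its distances at $t_{j+1}$ then exceed $g^-/2$, unless its time process oscillates by $g^-/2$. The contribution is at most $Cs_j^3$.

Thus $a_{j+1}\le C_1M^{-1-\kappa}a_j+Cs_j^3$, with $C_1$ independent of $M$. Choose $M$ with $C_1\le M^\eta$. Since $1+\kappa<3$, iteration gives $a_J\le CM^{-J(1+\kappa-\eta)}$. Markov's inequality and a sum over the four corners give (11).

The proof of (10) is the same. On the half-line the killed density is at most $Cze^{-|y-z|}$, so (12) holds with $M^{-1}$ in place of $M^{-1-\kappa}$. ∎

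**Lemma 7.** *For every $\eta>0$ there is $c>0$ such that the following holds for large $n$ and all $\ell\le1$. Given $\mathcal F_t$, with probability at least $c\,\ell^{\kappa_t+\eta}$, the interval $(t,t+4]$ contains observations of the two assets that are at most $\ell$ apart.*

*Proof.* Choose a corner that is obtuse for $c_t$, let $Y$ be the vector of distances to its sides, and put $\mu=2\kappa_t$ and $Q_r=[r/2,3r/2]^2$.

*First step: descending one scale.* The Green function of the wedge is
$$
G(z,z')=\frac1{2\pi}\log\Big(1+\frac{4\operatorname{Im}z^\mu\operatorname{Im}z'^\mu}{|z^\mu-z'^\mu|^2}\Big).
$$
Let $z'$ correspond to the centre of $Q_{1/M}$, with $M\ge4$. Then $G(\cdot,z')\ge C^{-1}M^{-\mu}$ on $Q_1$. By scale invariance, $G(\cdot,z')\le C$ on the boundary of the square concentric with $Q_{1/M}$ and half its size. By optional stopping, Brownian motion started in $Q_1$ enters the interior of $Q_{1/M}$ before leaving the quadrant with probability at least $4c_0M^{-\mu}$. Here $c_0$ does not depend on $M$. Fix $M$ with $c_0\ge M^{-2\eta}$.

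This event is open in path space, and the starting points and covariances range over compact sets. So there are $T$ and $\eta'$ such that, with probability at least $2c_0M^{-\mu}$, every path within $\eta'$ of the Brownian path achieves it before time $T$. Decrease $\eta'$ if necessary and use (6)–(7). We obtain $r_0>0$ with the following property for all $r\le r_0$: from $Q_r$, the process $Y$ reaches $Q_{r/M}$ within time $Tr^2$, with no observation, with conditional probability at least $M^{-\mu-2\eta}$.

*Second step: reaching the first scale.* By (10) there is $\delta_0>0$ such that $Y^1_{t+1}\wedge Y^2_{t+1}\ge\delta_0$ with conditional probability at least $1/2$. Decrease $r_0$ so that it is small compared with $\delta_0$, $g^-$ and $1/T$.

Consider successive periods of length $r_0^2$. In each, require both coordinates of $Y$ to move linearly towards the value $r_0$, by $r_0$ or by the remaining distance if that is smaller, with error at most $r_0/10$. By (6)–(7), each requirement has conditional probability bounded below. No boundary is hit along the way. After at most $C/r_0$ periods, which take total time less than one, we have $Y\in Q_{r_0}$.

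*Third step.* Apply the first step $j$ times, where $j\geq 0$ is the smallest integer with $r:=r_0M^{-j}\le\sqrt\ell$. This takes total time less than one and has probability at least $M^{-j(\mu+2\eta)}\ge C^{-1}\ell^{\kappa_t+\eta}$. From $Q_r$, both coordinates reach zero within time $r^2\le\ell$ with probability bounded below, again by (6)–(7). ∎

### 7.3 Proofs of Theorem 1 and Corollary 2

Let $\eta$ be small compared with $\epsilon$. Changing $\kappa$ by $\eta$ changes the powers in (3) and (4) by a factor of at most $n^{3\eta}$. So we let $r$ run over a sufficiently fine finite grid containing zero. It is enough to prove (4) with $\kappa(r)$ on $\{\rho_*<r\}$, and (3) with $\kappa(r)$ on $\{\rho_*>r\}$. For $r=0$ we prove (3) without restriction.

*Proof of (4).* If $\ell\ge(\log n)^{-2}$, the bound follows from (G1). Otherwise, by covering and by exchanging the assets, it suffices to count latent differences in $[x,x+\ell]$, where $\ell$ is a power of two and $x\in[0,3n]$ is a multiple of $\ell$. There are $O(n^4)$ such intervals.

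Cut time into blocks $(a,a+1/4]$, and each block into cells $(t,t+\ell]$. Assign each pair of observations to the block and cell of its observation of asset 1. By (G1), a block holds at most $\log^2n$ of the pairs being counted. Put
$$
x'=x+\ell,\qquad q=n^{7\eta}\,\ell\,\min(1,x')^{\kappa(r)-1}.
$$

Suppose first that $x\le1$. On $\mathcal G$, a pair in the cell $(t,t+\ell]$ forces, by (G2),
$$
Y^1_{t-x'}\vee Y^2_{t-x'}\le\sqrt{x'}\log n,\qquad Y^1_t\le\sqrt\ell\log n,\qquad Y^2_{t+x}\le\sqrt\ell\log n.\tag{13}
$$
Condition successively on $\mathcal F_t$, $\mathcal F_{t-x'}$ and $\mathcal F_{a-3}$, and apply Lemma 6. If $x=0$, we drop the third condition. On $\{|\rho_{a-3}|\le r\}$, the conditional probability of (13) is at most
$$
C(\log n)^8\,x'^{\,1+\kappa(r)-\eta}(\ell/x')^{2-2\eta}\le\ell q .
$$
Call the block *active* if $|\rho_{a-3}|\le r$ and (13) holds in one of its cells. This has probability at most $q$ given $\mathcal F_{a-3}$. On $\{\rho_*<r\}\cap\mathcal G$, for large $n$, every recorded pair being counted lies in an active block.

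Suppose next that $x>1$. At time $a+x-1/2$ we know which cells of the block contain an observation of asset 1. Call the block active if the third inequality of (13) holds in one of the first $\lfloor\log^2n\rfloor$ such cells. By (10), this has probability at most $q$ given $\mathcal F_{a+x-1/2}$. On $\mathcal G$, every pair being counted again lies in an active block.

In both cases, activity is decided within five time units of the conditioning time. Split the blocks into 20 arithmetic progressions, each with at most $n$ terms. By successive conditioning, a progression has $j$ or more active blocks with probability at most $(enq/j)^j$. For $j=\lceil n^{1+\eta}q+6/\eta\rceil$ this is $O(n^{-6})$. A union bound shows that all counts are at most $20j\log^2n$, with probability tending to one. This proves (4).

*Proof of (3).* It suffices to consider the $O(\log n)$ dyadic values of $\ell$. Cut the common recording period into blocks of length 4, and call a block *eligible* if $|\rho|\ge r$ at its start. On the event under consideration, continuity of $\rho$ gives at least $n^{1-\eta}$ eligible blocks for large $n$.

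Eligibility is known at the start of a block. By Lemma 7, the number of successes among the first $\lfloor n^{1-\eta}\rfloor$ eligible blocks dominates a binomial variable with success probability $c\ell^{\kappa(r)+\eta}$. Whenever the right side of (3) is nonzero, the binomial mean exceeds it by a positive power of $n$. Chernoff's inequality concludes. ∎

*Proof of Corollary 2.* Property (G1), together with (3) for $\ell=1$, gives $\log N/\log n\to1$.

Put $\ell_+=n^{-(1-2\epsilon)/\kappa}$. By (3), $n\hat w\le2\ell_+$. By (4), an interval of length $\ell/n$ that contains $\lceil\log^3N\rceil$ differences satisfies
$$
n^{1+\epsilon}\ell\min(1,x+\ell)^{\kappa-1}\ge1.\tag{14}
$$
This gives $n\hat w\ge n^{-(1+\epsilon)/\kappa}$, and hence $\hat\gamma\to1+1/\kappa=\gamma(\rho_*)$.

Now restrict to $\{\rho_*>r_0\}$ with $r_0>0$, and take $\epsilon$ small. Enlarge the shortest interval to length $2\ell_+/n$. Then (14) gives
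$$
n|\hat\theta^{(1)}-\theta|\le x+2\ell_+\le n^{-1/\kappa+6\epsilon/(1-\kappa)}.
$$
Since $\epsilon$ and $r_0$ are arbitrary, the result follows. ∎

### 7.4 The Markov chain of the homogeneous model

From now on we assume (A3). The vector $V=(Y^{k,-})_{k\le p}$ is a Brownian motion in the box $\prod_k(0,w_k)$. When coordinate $k$ exits on side $\pm$, it restarts at $z_k^\pm$. Each price that is not proportional to its time process can be written $X^{(k)}=m_k\cdot A+R^k$, where $R$ is a nondegenerate Brownian motion independent of $A$.

An *event* is an observation of any asset. A *step* consists of the time between two consecutive events, the exit point of $V$, and the increment of $R$. The steps form a Markov chain and, for given delays, determine the full data. A coordinate must travel a fixed distance between two restarts, so the expected number of steps is $O(n)$.

For $p=2$, the *clearance* of an event is the distance of the other coordinate from the nearer end of its interval. Just after an event, one coordinate is at a restart point. The state $v$ is then at a distance bounded below from all four corners. We call such a state a *post-event state*.

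**Lemma 8.** *Let $p=2$ and fix a corner with exponent $\mu$. Start from a post-event state $v$. For an exit near this corner through either adjacent side, the joint density of the duration $t$ and the clearance $y$ is*
$$
y^{\mu-1}f(v,t)+\mathrm{err}(v,t,y),\qquad\int|\mathrm{err}(v,t,y)|\,dt\le Cy^{\mu}.
$$
*The function $f$ is the same for both sides. The family $\{f(v,\cdot)\}$ is relatively compact in $L^1$, and $\int f(v,t)\,dt>0$.*

*Proof.* First replace the rectangle by the quadrant at this corner. The exit density is half the inward normal derivative of (8), namely
$$
\frac{\mu}{\omega tr}\,e^{-(r_0^2+r^2)/2t}\sum_{j\ge1}(\pm1)^{j+1}j\,I_{j\mu}(r_0r/t)\sin(j\mu\phi_0).
$$
The sign depends on the side, and $y=r\sin\omega$ on both sides. Put $x=r_0r/t$. By (9), the sum equals
$$
\frac{(x/2)^\mu}{\Gamma(\mu+1)}\sin(\mu\phi_0)+O(x^{\mu+1}e^{3x}).
$$
For $r\le r_0/12$ we have $e^{-r^2/2t}=1+O(x)$ and $e^{3x-r_0^2/2t}\le e^{-r_0^2/4t}$. Integrating the error over $t$ proves the expansion for the quadrant, uniformly for $r_0$ in compact subsets of $(0,\infty)$, with
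$$
f_0(v,t)=c\,r_0^\mu\sin(\mu\phi_0)\,t^{-1-\mu}e^{-r_0^2/2t}\,\mathbf 1_{\{t>0\}}.
$$

Let $\zeta$ be the exit time of the rectangle. By the strong Markov property, the expansion holds for the rectangle with
$$
f(v,t)=f_0(v,t)-\mathbb E_v\big[f_0(V_{\zeta-},t-\zeta);\ \text{exit through one of the two far sides}\big].
$$
We have $0\le f\le f_0$, and translation in $t$ is uniformly continuous in $L^1$ for both terms. This gives relative compactness.

Finally, $\int f(v,t)\,dt$ is nonnegative and harmonic in the rectangle. It differs by a bounded function from a positive multiple of $r_0^{-\mu}\sin(\mu\phi_0)$. It is therefore not identically zero, and so it is positive everywhere. ∎

Write $\kappa=\kappa(|\rho|)$. By Lemma 8, the clearance $y$ of the next event satisfies, from any post-event state,
$$
\mathbb P(y<z)\le Cz^{2\kappa},\qquad z>0.\tag{15}
$$
Let $\lambda_y(x)=y(2\pi x^3)^{-1/2}e^{-y^2/2x}$ be the Brownian passage density. Given $y$, the waiting time for the other asset has density at most $\lambda_y(x)+\lambda_{w-y}(x)\le Cx^{-1}e^{-y^2/4x}$, where $w$ is the width of its interval. Together with (15), this gives
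$$
\mathbb P(\text{the next two events form a latent difference in }J)\le C\int_J|x|^{\kappa-1}dx.\tag{16}
$$

**Lemma 9.** *Let $p\ge2$. Let $Q$ be the law of a step, restricted to exits through a set of faces at distance at least $y$ from the starting point. Let $Q^a$ be obtained by adding $a\in\mathbb R$ to the duration. Then $\|Q-Q^a\|_{TV}\le C|a|/y^2$.*

*Proof.* Let $p_s$ be the density of $(V,R)$ killed at the next event, and let $D$ be the dimension of $(V,R)$. For a nondegenerate Brownian motion killed outside any open set,
$$
|\partial_sp_s(z,z')|\le Cs^{-1-D/2}e^{-|z-z'|^2/Cs};
$$
see Davies (1997) or Ouhabaz (2005, Ch. 6).

Let $z$ be the starting point and let $s\ge2|a|$. On durations in $(s,2s]$, the Markov property writes $Q$ and $Q^a$ as the same exit kernel, started at time $s$, integrated against $p_s(z,\cdot)$ and $p_{s-a}(z,\cdot)$ respectively. From a point at distance $y'$ from the faces, this kernel has mass at most $Ce^{-y'^2/Cs}$. So the variation of $Q-Q^a$ on these durations is at most
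$$
C\,\frac{|a|}{s}\,e^{-y^2/Cs}.
$$
The sum over $s=2^j|a|$, $j\ge1$, is at most $C|a|/y^2$. On durations at most $2|a|$, both measures have mass at most $Ce^{-y^2/C|a|}\le C|a|/y^2$. ∎

For the rest of this subsection, $p=2$ and $\rho\neq0$.

**The constant $\Lambda$.** By (10), from any state the process $V$ is in a fixed compact subset of the rectangle one time unit later, with probability at least $1/2$. The killed transition density at time one is bounded below on that set. Hence $V$ satisfies Doeblin's condition.

Let $F(v)$ be the sum of $\int f(v,t)\,dt$ over the two obtuse corners. It is positive and bounded on post-event states. By the ergodic theorem, the sum of $F$ over the post-event states of a long period, divided by the length of the period, converges in probability to a constant $\Lambda'\in(0,\infty)$. Put
$$
c_\kappa^{-1}:=\int_0^\infty y^{2\kappa-1}\lambda_y(1)\,dy,\qquad\Lambda:=\Lambda'/c_\kappa,\qquad\Delta:=n\varphi_n=(\Lambda n)^{-1/\kappa}.
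$$

**The ideal chain.** Fix $M\ge1$ and put $\delta=M\sqrt\Delta$. A *corner event* is an event with clearance less than $\delta$. Define
$$
\nu_M(x):=c_\kappa\int_0^My^{2\kappa-1}\lambda_y(|x|)\,dy .
$$
Then $\int\nu_M=c_\kappa M^{2\kappa}/\kappa$, and $\nu_M\uparrow\nu$ as $M\to\infty$.

The *ideal chain* draws its steps from the true law, with one change. At a corner event, the exit point is replaced by the corner and both coordinates restart. If this happens at time $t$, asset 1 receives the observation time $t$ and asset 2 receives $t+\Delta x$. Both prices are computed from the modified step. The *gaps* $x$ are independent of the steps and of each other, with density proportional to $\nu_M$.

**Lemma 10.** *Fix $M$. Started from the same post-event state, the true and ideal chains can be coupled so that their observation times, sides and prices agree up to time $2n$ with probability tending to one. In a period of length $an(1+o(1))$, the number of corner events converges in law to a Poisson variable with mean $a\int\nu_M$.*

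*Proof.* By Lemma 8, the conditional probability of a corner event is $\delta^{2\kappa}(F(v)/\kappa+o(1))$, uniformly in $v$. These probabilities tend uniformly to zero, and their sum converges in probability to $ac_\kappa M^{2\kappa}/\kappa$. For adapted events, these two properties imply Poisson convergence of the count (Freedman (1974)).

For the coupling, use the same step in both chains unless it is a corner event. Since $n\delta^{2\kappa}$ is bounded, it suffices to couple a corner event and its aftermath with failure probability $o(\delta^{2\kappa})$, uniformly in $v$. The non-obtuse corners already have probability $o(\delta^{2\kappa})$.

Consider an obtuse corner. Let $t$ be the duration of the step, $r$ the increment of $R$, and $k$ the asset that exits first. By Lemma 8, up to $O(\delta^{2\kappa+1})$ in total variation, $(t,r,k,y)$ has the product density
$$
f(v,t)\,\psi_t(r)\cdot y^{2\kappa-1}\mathbf 1_{\{y<\delta\}},\tag{17}
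$$
where $\psi_t$ is the Gaussian density of $R_t-R_0$.

Let $\chi$ consist of $k$, $y$ and the following step. Under the normalized law (17), $\chi$ is independent of $(t,r)$. With probability tending to one, the following step is an exit of the other asset through the adjacent side. Let $T^1$ and $T^2$ be the two observation times. Both values of $k$ are equally likely. Brownian scaling therefore shows that $(T^2-T^1)/\Delta$ converges in total variation to the law with density proportional to $\nu_M$.

Define a reference point $(T^1,A^*,R^*)$ by
$$
A^*=(A^{(1)}_{T^1},A^{(2)}_{T^2}),\qquad R^{*k}=X^{(k)}_{T^k}-m_k\cdot A^* .
$$
The point $A^*$ corresponds exactly to the corner, and $(A^*,R^*)$ reproduces both observed prices. Measure the incoming step up to this point. Measure the step that follows the pair from this point.

This translates $(t,r)$ by a function of $\chi$ that tends to zero in probability. It also moves the space-time starting point of the outgoing step by such a function. Conditionally on $\chi$, both changes cost $o(1)$ in total variation:

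- The functions $f(v,t)\psi_t(r)$ form a relatively compact family in $L^1$, so translation is uniformly continuous on it.
- The exit law is continuous in total variation in an interior space-time starting point, by the interior gradient estimate for bounded solutions of the heat equation.

Thus the incoming step, the gap and the outgoing step have the ideal joint law, up to $o(\delta^{2\kappa})$. Finally, we declare failure if the outgoing step is itself a corner event. This costs $O(\delta^{4\kappa})$. ∎

**Lemma 11.** *The point process $\Pi_n=\{(D-\theta)/\varphi_n\}$ of normalized differences converges in law, on bounded intervals, to a Poisson process with intensity $|\mathcal I|\,\nu$. Moreover, $\hat\theta^{(2)}-\theta=O_{\mathbb P}(\varphi_n)$.*

*Proof.* By (G1), latent differences of size at most $n^{-1/2}$ come from disjoint pairs of consecutive events. By Lemma 10, the pairs that start with a corner event give a limiting Poisson process with intensity $|\mathcal I|\nu_M$. By (15), the expected number of other points of $\Pi_n$ in $[-b,b]$ on $\mathcal G$ is at most
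$$
Cn\sup_v\mathbb E_v\big[e^{-y^2/2b\Delta};\,y\ge\delta\big]\le Cb^\kappa e^{-M^2/4b}.
$$
Letting $M\to\infty$ proves the first claim.

By Corollary 2, the following statements hold with probability tending to one. The window used for $\hat\theta^{(2)}$ contains all latent differences in $[-b\Delta,b\Delta]$, and only latent differences of size at most $n^{-1/2}$. The integer $m=\lceil4/(1-\hat\kappa)\rceil$ takes one of at most two fixed values, each with $m(1-\kappa)\ge4$.

Fix such an $m$. Choose $b$ so that $\Pi_n$ has at least $m$ points in $[-b,b]$ with probability close to one. The shortest normalized interval then has length at most $2b$, so it lies in some $J_j=[2bj,2b(j+2)]$.

The number of steps is at most $Cn$ with probability close to one. Apply (16) successively to $m$ disjoint pairs among the first $Cn$ events. For $|j|\ge3$, the probability that $J_j$ contains $m$ of the resulting points is at most
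$$
\big(Cn\Delta^\kappa b^\kappa|j|^{\kappa-1}\big)^m\le C'b^{\kappa m}|j|^{-4}.\tag{18}
$$
This is summable in $j$, which proves tightness. ∎

### 7.5 Proof of Theorem 3

(a) Every pair of assets follows the two-asset model. By Corollary 2, with probability tending to one, all edges of the selected path have absolute correlation at least $r_{kl}$. There are finitely many paths, so Lemma 11 gives the claim.

(b) Write $r=r_{kl}$ and $\kappa=\kappa(r)<1$. Let $G$ be the set of assets that can be reached from $k$ through edges of absolute correlation greater than $r$, including $k$ itself. Then $l\notin G$, and all correlations between $G$ and $G^c$ are at most $r$ in absolute value.

We compare zero delays with the delays $a/n$ on $G^c$ and zero on $G$, where $0<a\le1$. Modify the sequence of steps as follows:

- Add $a$ to the duration of a step from an event in $G$ to an event in $G^c$.
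- Subtract $a$ from the duration of a step from $G^c$ to $G$.
- Leave everything else unchanged, and count the initial time as an event in $G$.

The cumulated time of an event increases by $a$ exactly when its asset is in $G^c$. Sides and prices do not change. So the data under the second hypothesis are the same function of the modified steps as the data under the first are of the original steps. Negative modified durations cause no difficulty, since this function only cumulates them.

Both sequences are Markov chains. Couple them step by step. Let $y$ be the smallest distance to a boundary among the assets of the group opposite to that of the last event. By Lemma 9, the probability of failure at the next step is at most $\min(1,Ca/y^2)$.

Bound this by a sum over the assets of the opposite group. Each term is a function of the clearance of an event in a two-asset model whose absolute correlation is at most $r$. By (15) and $\kappa<1$, its expectation given the previous event of that model is at most $Ca^\kappa$. The expected number of events is $O(n)$. Hence the total variation distance between the two laws of the full data is at most
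$$
Cna^\kappa .
$$
Take $a=2cn^{-1/\kappa}$ with $c$ so small that this is at most $1/2$. The two values of $\theta_l-\theta_k$ differ by $2cn^{-\gamma(r)}$. Any estimator therefore errs by at least $cn^{-\gamma(r)}$, with probability at least $1/4$, under one of the two hypotheses. ∎

### 7.6 Proof of Theorem 4

We use three standard facts from Le Cam (1986).

- For a finite parameter set, experiments form a compact space under the deficiency distance. Convergence in this distance is equivalent to convergence in law of the likelihood ratios.
- Limit laws of statistics along convergent experiments are randomizations of the limit experiment.
- The local asymptotic minimax risk is at least the minimax risk of the limit experiment.

Fix a finite set of values of $h$. Let $\mathcal E'$ be a subsequential limit of the experiments, for either kind of data. By Lemma 11, the statistic $\{(D-\theta_n^0)/\varphi_n\}$ converges in law to $\Pi+h$. So $\mathcal E$ is a randomization of $\mathcal E'$. The first two steps prove the converse.

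*First step: simulating the data from the gaps.* Put $a_n=n|\theta_n^0|+\sqrt n=o(n)$. Start the ideal chain at the second event after time $-a_n$, and run it until $n+a_n$. With probability tending to one, the starting event precedes both recording windows and is not a corner event. The law of the earlier history does not depend on $h$. By Lemma 10, we may replace the true data by the ideal data.

Treat the starting event and all corner events as events of asset 1. Increasing the rescaled delay of asset 2 by $h\Delta$ has two effects. Each gap $x$ becomes $x+h$. The durations are modified as in Section 7.5, with $a=h\Delta$.

After an ideal event, both coordinates are at least $\delta$ from their boundaries. By Lemma 9 and (15), the modification of the durations changes the law of the steps, in total variation, by at most
$$
Cn|h|\Delta\,\sup_v\mathbb E_v\big[y^{-2};\,y\ge\delta\big]+o(1)\le Cn|h|\Delta\,\delta^{2\kappa-2}+o(1)\le C|h|M^{2\kappa-2}+o(1).
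$$
Up to this error, the data are a fixed function of the translated gaps and of steps whose law does not depend on $h$.

Let $\mathcal E_M$ be the experiment of observing a Poisson process with intensity $\nu_M(\cdot-h)$. Given its points, draw the ideal steps conditionally on having that many corner events. Assign the points to these events in random order, as the translated gaps. The number of corner events is asymptotically Poisson with mean $\int\nu_M$, so this randomization reproduces the data up to the same error. The deficiency of $\mathcal E_M$ with respect to $\mathcal E'$ is therefore at most $CM^{2\kappa-2}$.

*Second step: letting $M\to\infty$.* The function $\nu(\cdot-h)-\nu$ is integrable and has integral zero. So $L(h)$ is the likelihood ratio of $\mathcal E$. That of $\mathcal E_M$ is
$$
\prod_{x\in\Pi^M}\frac{\nu_M(x-h)}{\nu_M(x)},
$$
where the Poisson processes $\Pi^M$ can be realized so that $\Pi^M\uparrow\Pi$.

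We have $\nu_M(x)=|x|^{\kappa-1}\Psi(M/\sqrt{|x|})$, with $\Psi(z)$ proportional to $\int_0^zy^{2\kappa}e^{-y^2/2}dy$. Since $0\le z\Psi'(z)/\Psi(z)\le2\kappa+1$, it follows that $|(\log\nu_M)'(x)|\le3/(2|x|)$. Also $\sum_{x\in\Pi}|x|^{-1}<\infty$ almost surely, because $\kappa<1$. By dominated convergence, the likelihood ratios converge almost surely to $L(h)$.

Thus $\mathcal E_M\to\mathcal E$. Since $M^{2\kappa-2}\to0$, the experiments $\mathcal E'$ and $\mathcal E$ are equivalent. This proves weak convergence.

*Third step: the risk in $\mathcal E$.* Let $T$ be the midpoint of the shortest interval containing $\lceil4/(1-\kappa)\rceil$ points of the observed process. The bound (18) also holds for $\Pi$, so $T$ is almost surely well defined. It is translation equivariant. Taking $b=\log^3z$ in (18) gives $\mathbb P(|T|>z)\le z^{-3+o(1)}$, so $\mathbb ET^2<\infty$.

By a change of measure and equivariance,
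$$
\mathbb E\Big[e^{-|T|}\int\big(1+(T-h)^2\big)L(h)\,dh\Big]=\int\mathbb E\big[e^{-|T+h|}(1+T^2)\big]\,dh<\infty .
$$
Consequently,
$$
\int(1+h^2)L(h)\,dh<\infty\quad\text{almost surely},\tag{19}
$$
and $\xi$ is well defined.

Give the parameter the uniform prior on $[-H,H]$, and write its true value as $HU$ with $U$ uniform on $(-1,1)$. Centred at the true value, the posterior has density proportional to
$$
L(h)\,\mathbf 1\{-H(1+U)\le h\le H(1-U)\}.\tag{20}
$$
By (19), its mean tends almost surely to $\xi$ as $H\to\infty$. By Fatou's lemma, the lower limit of the Bayes risks is at least $\mathbb E\xi^2$. So the minimax risk of $\mathcal E$ lies between $\mathbb E\xi^2$ and $\mathbb ET^2<\infty$. This proves (5). ∎

### 7.7 Proof of Theorem 5

By Lemma 11, the pair $(\Pi_n,(\hat\theta^{(2)}-\theta)/\varphi_n)$ is tight, and $\hat\kappa\to\kappa$ by Corollary 2. Along subsequences, we may assume by Skorokhod's representation that they converge almost surely to $(\Pi,T')$ and $\kappa$, for some finite $T'$.

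Fix $m$. The points of $\Pi$ are distinct, so the singularities of the density of $\hat\pi_m$ are uniformly integrable after centring at $\theta$ and scaling by $\varphi_n$. Every limit point of this normalized density, in $L^1$, is therefore proportional to
$$
\mathbf 1\{|h-T'|\le|x_m-T'|\}\prod_{i\le2^m}|1-h/x_i|^{\kappa-1}.
$$
Here $x_1,x_2,\dots$ lists $\Pi$ by distance from $T'$, with ties broken in some way.

Almost surely $|x_i|\asymp i^{1/\kappa}$. On the displayed interval, the logarithm of the ratio between this product and $L(h)$ is thus uniformly
$$
O\Big(m^{1/\kappa}\sum_{i>2^m}i^{-1/\kappa}\Big)\to0\quad\text{as }m\to\infty.
$$
The interval increases to $\mathbb R$. By (19), the mean converges to $\xi$, and the mass to the left of zero converges to
$$
U^*:=\frac{\int_{-\infty}^0L(h)\,dh}{\int L(h)\,dh}.
$$

It remains to identify the law of $U^*$. Under a proper prior, a continuous posterior distribution function evaluated at the true parameter is uniform on $(0,1)$. So the mass that the posterior (20) gives to $(-\infty,0]$ is uniform for every $H$. It converges almost surely to $U^*$, which is therefore uniform. ∎
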